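# On the Optimal Sampling of Lipschitz Bounds for Convolutional Layers using Minimal Projections and Sparse Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz bound of Araujo et al. (2021) is computed by sampling trigonometric polynomials on a grid. It is guaranteed to be an upper bound only after multiplication by a correction factor. We determine how small this factor can be when the sampling points are arbitrary. For kernels of side $s$ in dimension $D$ and a budget of $N\ge s^D$ points, the optimal factor $K^*$ satisfies
$$(K^*)^{1/D}-1\;\asymp\;\ln\left(1+s^2/t^2\right),\qquad t=(N-s^D+1)^{1/D},$$
with absolute constants, for all $s$, $D$ and $N$. Near the critical budget $s^D$, every product grid can miss this optimum by a factor $(cD)^D$, and we construct point sets that match the estimate. In the plane, at the same near-critical budgets, moving the points improves on the square grid by a factor $\pi/2$ asymptotically, and no placement improves on it by more than $\pi^2/2$.

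## 1 Introduction

The Lipschitz constant of a convolutional layer is controlled by the maximum modulus of its generating functions. Araujo et al. (2021) turn this fact into a regularizer, LipBound, which they evaluate with a grid search called PolyGrid. For a kernel of side $s=2d+1$ and an $S\times S$ grid, they control the sampling error with the factor $(1-2d/S)^{-1}$ of Pfister and Bresler (2018). This factor is paid once per layer, and each sample is paid for at every training step. It is therefore natural to ask for the best factor that $N$ samples can give.

A finer analysis of the grid does not answer this question, because the grid may be the wrong set. The problem is hardest when $N$ is close to $s^D$, below which no finite factor exists. The order of the optimal factor is known in one variable, and for exactly $s^D$ points. To our knowledge, it was not known for oversampled point sets near this threshold in any dimension $D\ge2$.

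We solve the problem for every budget, with constants that do not depend on the dimension. On the per-axis scale $K^{1/D}-1$, about $s^D+t^D$ well-placed points are worth as much as a grid of $(s+t)^D$ points, and they are never worth more, up to absolute constants. Our contributions are the following:

1. We prove a lower bound on the correction factor of an arbitrary point set in terms of the Dirichlet kernel. For $(1+\delta)s^D$ points in fixed dimension, it gives the sharp order $\ln^D(1/\delta)$.
2. We construct point sets that match our lower bounds uniformly in the dimension, and we prove that product sets cannot do so.
3. For two-dimensional convolutions, we bound the possible gain over PolyGrid with explicit constants.

## 2 Related Work

Equispaced sampling is classical. Bernstein (1948) found the logarithmic growth of the factor near the critical rate, with constant $2/\pi$. Ehlich and Zeller (1964) gave a sharp bound for large oversampling. Pfister and Bresler (2018) treat multivariate grids, and their estimate is the one used for convolutional layers by Araujo et al. (2021) and by Delattre, Barthélemy, and Allauzen (2024). These results do not limit what other point sets can achieve.

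For arbitrary points without oversampling, logarithmic lower bounds go back to Faber (1914). They follow in any dimension from the minimality of the Fourier projection (Lozinski 1948), which is proved by averaging over translations. In one variable, Privalov (1987) extended the projection bound to allow finitely many linear constraints. Olevskii and Ulanovskii (2015) proved that Bernstein's logarithm is necessary for all sampling sets on the line. We use the same averaging idea, and add a rank estimate that works in any dimension.

Kashin, Konyagin, and Temlyakov (2021) study discretization of the uniform norm in general subspaces. Krieg et al. (2024) obtain a factor $O(\sqrt n)$ from $2n$ points in any $n$-dimensional space, which here is $O(s^{D/2})$. With the same budget we obtain $C^D$, independently of $s$. The dimension-free factors of Becker et al. (2023) require bounded total degree, which full convolution kernels do not have.

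Finally, our construction uses the combination formula of Smolyak (1963), a standard tool for hyperbolic crosses. Dai and Prymak (2026) give recent discretization bounds for such crosses, with constants exponential in the dimension. Our Lemma 3 is of this type, and we claim no novelty for its mechanism. The new step is to place the cross along the boundary of the spectrum, where it repairs a critical grid with very few extra points.

## 3 A Primer on Sampling Constants

### 3.1 Sampling constants and LipBound

Let $s=2d+1\ge3$, $Q=\{-d,\dots,d\}^D$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal P$ be the space of polynomials $f(\omega)=\sum_{h\in Q}k_he^{\mathbf i\langle h,\omega\rangle}$ with complex coefficients. The *sampling constant* $K(X)$ of a finite set $X\subset\mathbb T^D$ is the least $K\in[1,\infty]$ such that
$$\|f\|_\infty\le K\max_{x\in X}|f(x)|\qquad\text{for all }f\in\mathcal P.$$
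It is infinite if $|X|<s^D$. We study $K^*(N)=\inf_{|X|\le N}K(X)$.

By applying a norming functional, the same inequality holds for polynomials with values in any normed space. For a layer with generating functions $f_{ij}$, this gives
$$\operatorname{LipBound}=\Big(\sum_{i}\sup_{\omega}\sum_j|f_{ij}(\omega)|^2\Big)^{1/2}\le K(X)\Big(\sum_{i}\max_{x\in X}\sum_j|f_{ij}(x)|^2\Big)^{1/2}.$$
Conversely, the norm of a single-channel layer tends to $\|f\|_\infty$ as the input grows. Hence no smaller factor certifies all complex kernels at all input sizes.

Let $K_{\mathbb R}(X)$ be the corresponding constant for real kernels. These satisfy $|f(-\omega)|=|f(\omega)|$, so it suffices to consider symmetric sets $X=-X$, counting both points of each pair. Write a complex polynomial as $f_1+\mathbf if_2$, where $f_1,f_2$ have real coefficients. Then $f_1(\omega)=\frac12\big(f(\omega)+\overline{f(-\omega)}\big)$, and similarly for $f_2$. It follows that
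$$K_{\mathbb R}(X)\le K(X)\le2K_{\mathbb R}(X)\qquad\text{when }X=-X.\tag{1}$$

### 3.2 Bound for equispaced grids

Let $\Theta_S=\{2\pi k/S:0\le k<S\}$. We will use two known facts.

**Theorem 1 (Bound for grids, classical).** *We have $K(X_1\times\dots\times X_D)=\prod_iK(X_i)$. In one variable, if $S\ge2s$, then*
$$K(\Theta_S)\le\Big(1-\frac{\pi^2d^2}{2S^2}\Big)^{-1}\le2 .$$

## 4 Bound on the Sampling Constant of Arbitrary Point Sets

From now on, $c$ and $C$ denote positive absolute constants whose values may change. For a budget $N\ge s^D$, we write
$$r=N-s^D,\qquad t=(r+1)^{1/D}.$$
Integrals and measures on the torus are normalized to total mass one. The Dirichlet kernel is $\Phi(\omega)=\sum_{h\in Q}e^{\mathbf i\langle h,\omega\rangle}$. All proofs are in the supplementary material.

### 4.1 Lower bounds

When $r=0$, Lozinski's theorem gives $K(X)\ge\int|\Phi|$. Our first result says that $r$ extra points, wherever they are placed, cannot remove more than half of the part of this integral carried by a set of measure $1/r$.

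**Theorem 2 (Bound near the critical budget).** *If $|X|\le s^D+r$, then for every measurable $E\subset\mathbb T^D$,*
$$K(X)\ge\frac{\int_E|\Phi|}{1+\sqrt{r|E|}}.$$

Taking for $E$ a cube, and then a hyperbolic cross, gives the following.

**Corollary 1.** *(a) If $|X|\le N$ and $t\le s/2$, then $K(X)\ge\frac12\big(\frac4{\pi^2}\ln\frac s{2t}\big)^D$.*

*(b) Fix $D$ and let $\delta\to0$. Uniformly over $s\ge1/\delta$ and $|X|\le(1+\delta)s^D$,*
$$K(X)\ge\frac{1-o(1)}{D!}\Big(\frac4{\pi^2}\ln\frac1\delta\Big)^D.$$

For larger budgets, we hide a peak between the samples. This is a volume argument of a standard kind, carried out for real kernels and uniformly in $D$.

**Theorem 3 (Bound for large budgets).** *If $|X|\le N$, then $K(X)\ge K_{\mathbb R}(X)\ge\exp\big(cDs^2/N^{2/D}\big)$.*

### 4.2 A matching construction

The critical grid $\Theta_s^D$ recovers a polynomial well except at frequencies close to the boundary of $Q$. Enlarging the grid repairs all such frequencies, at the cost of whole hyperplanes of points. We repair only those for which the *product* of the distances to the boundary along the $D$ axes is small. These frequencies are rare, so a small sparse grid controls them.

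> **Algorithm 1: EdgeGrid**
>
> **Input:** $s$, $D$, and a budget with $t<4s$.
>
> 1. Set $b=\lceil\log_2(s/t)\rceil+9$, and $n_j=s2^{-bj}$ for $j\ge0$.
> 2. Set $Y_0=\Theta_{2s}$.
> 3. For $j\ge1$, set $Y_j=\Theta_{\lceil14n_j\rceil}+\{-\frac{\pi}{4d},\frac\pi{4d}\}$ if $n_j>\frac12$, and $Y_j=\emptyset$ otherwise.
> 4. Let $Y$ be the union of the sets $Y_{k_1}\times\dots\times Y_{k_D}$ over all $k_i\ge0$ with $D\le k_1+\dots+k_D<2D$.
>
> **Output:** $X=\Theta_s^D\cup Y$.

**Theorem 4 (Bound for EdgeGrid).** *The set returned by Algorithm 1 is symmetric, has at most $N$ points, and satisfies $K(X)\le(256\,b)^D$.*

These bounds combine into one estimate for all budgets.

**Theorem 5 (Main Result: the optimal sampling constant).** *For all odd $s\ge3$, all $D\ge1$ and all $N\ge s^D$,*
$$\Big(1+c\ln\big(1+\tfrac{s^2}{t^2}\big)\Big)^D\le K^*(N)\le\Big(1+C\ln\big(1+\tfrac{s^2}{t^2}\big)\Big)^D.$$
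*The same bounds hold for the infimum of $K_{\mathbb R}(X)$ over symmetric sets of at most $N$ points.*

## 5 Comparison with Product Grids

For $t\ge4s$, the equispaced grid achieves the upper bound of Theorem 5. Near the critical budget, no product set achieves it uniformly in $D$, even with irregular nodes and different sizes on different axes.

**Corollary 2.** *Let $0<\delta\le1$, $s\ge D/\delta$ and $N=\lfloor(1+\delta)s^D\rfloor$. Every product set $X$ with at most $N$ points satisfies*
$$K(X)\ge\big(c\ln(1+D/\delta)\big)^D,\qquad\text{whereas}\qquad K^*(N)\le\Big(C+\frac CD\ln\frac1\delta\Big)^D.$$

Table 1 lists three cases. The constant 256 in Theorem 4 is not optimized, so the advantage that we prove for EdgeGrid appears only when $D$ is large.

| Budget | Any product set | Optimal set |
|---|---|---|
| $2s^D$ | $\ge(c\ln(1+D))^D$ | $\le C^D$ |
| $(1+2^{-D})s^D$ | $\ge(cD)^D$ | $\le C^D$ |
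| $(1+\delta)s^D$ with $\delta\le2^{-D}$ | $\ge(c\ln\frac1\delta)^D$ | $\le(\frac CD\ln\frac1\delta)^D$ |

*Table 1: Sampling constants near the critical budget, for $s\ge D/\delta$.*

## 6 Application: Two-Dimensional Convolutions

PolyGrid was designed for $D=2$. In this case the square grid has the optimal order, and what remains is the leading constant. We state the constants for complex coefficients, as do Pfister and Bresler (2018).

**Theorem 6 (Bound on the gain over PolyGrid).** *Let $D=2$ and $S=\lfloor\sqrt N\rfloor$.*

*(a) Let $N=\lfloor(1+\delta)s^2\rfloor$ and $L=\ln(1/\delta)$. As $\delta\to0$, uniformly over $s\ge1/\delta$,*
$$K(\Theta_S^2)=\Big(\frac4{\pi^2}+o(1)\Big)L^2,\qquad\Big(\frac8{\pi^4}-o(1)\Big)L^2\le K^*(N)\le\Big(\frac8{\pi^3}+o(1)\Big)L^2.$$
*The upper bound is achieved by shifting the columns of the grid.*

*(b) For fixed $s$ and $N\to\infty$,*
$$\Big(\frac4{\sqrt{27}}-o(1)\Big)\frac{\pi^2d^2}N\le K^*(N)-1\le K(\Theta_S^2)-1\le(1+o(1))\frac{\pi^2d^2}N.$$

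In regime (a), the factor $(1-2d/S)^{-1}$ has order $1/\delta$. The classical analysis of the same grid lowers it to order $\ln^2(1/\delta)$. Changing the points then gains a further factor between $\pi/2$ and $\pi^2/2$. In regime (b), changing the points reduces the excess $K-1$ by at most about 23%.

## 7 Conclusion

We have determined the best correction factor for a sampled Lipschitz bound, up to absolute constants on the scale $K^{1/D}-1$, for every odd kernel size, dimension and budget. PolyGrid can be improved only by a bounded factor in the plane. In high dimension and near the critical budget, it can be improved by a superexponential factor. The exact planar constant in Theorem 6(a) remains open, and our two bounds on it differ by a factor $\pi$.

---

# Supplementary Material

## A Notations

- We write $e_h(\omega)=e^{\mathbf i\langle h,\omega\rangle}$, and $\hat g(h)$ for the Fourier coefficients of $g$.
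- The univariate Dirichlet kernel is $\varphi(u)=\sin(su/2)/\sin(u/2)$, so that $\Phi(\omega)=\prod_i\varphi(\omega_i)$.
- For $u\in\mathbb T$, $|u|$ is the distance from $u$ to $0$.
- For a multi-index $j\in\mathbb Z_{\ge0}^D$, $|j|=\sum_ij_i$.
- The hat function is $\Lambda(u)=\max(0,1-|u|)$.
- Bernstein's inequality is the bound $\|p'\|_\infty\le n\|p\|_\infty$ for trigonometric polynomials of degree at most $n$.

## B Main proofs

### B.1 Proof of Theorem 1 – Bound for Grids

In the product formula, the upper bound follows by sampling one variable at a time. The lower bound follows by testing products of univariate polynomials.

Now let $p$ be univariate, normalized so that $p(u)=\|p\|_\infty=1$ at some point $u$. The derivative of $\operatorname{Re}p$ vanishes at $u$, and its second derivative is bounded by $d^2$. The nearest node $x$ has $|x-u|\le\pi/S$, so $|p(x)|\ge1-\pi^2d^2/(2S^2)$. ∎

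### B.2 Proof of Theorem 2 – Bound near the Critical Budget

Assume that $K=K(X)$ is finite. We first show that every trigonometric polynomial $g$ satisfies
$$\Big|\sum_{h\in Q}\hat g(h)\Big|\le K\big(\|g\|_\infty+\sqrt r\,\|g\|_2\big).\tag{2}$$

Let $H\supset Q$ be a finite set containing the spectrum of $g$. Choose a grid $G=\Theta_M^D$ so fine that the characters $e_h$, $h\in H$, are orthonormal for the uniform probability measure on $G$.

Restriction to $X$ is injective on $\mathcal P$. By the Hahn–Banach theorem, for each $\omega\in G$ there are coefficients $a_{\omega,x}$ with
$$\sum_{x\in X}|a_{\omega,x}|\le K,\qquad f(\omega)=\sum_{x\in X}a_{\omega,x}f(x)\quad\text{for all }f\in\mathcal P.$$
Let $\mathbf A:\mathbb C^X\to L^2(G)$ be the operator with these entries. We apply it to functions through their restrictions to $X$. Put $m(h)=\langle\mathbf Ae_h,e_h\rangle$. Then $m(h)=1$ for $h\in Q$, and
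$$\Big|\sum_{h\in H}\hat g(h)m(h)\Big|=\Big|\frac1{|G|}\sum_{\omega\in G}\sum_{x\in X}a_{\omega,x}\,g(x-\omega)\Big|\le K\|g\|_\infty.\tag{3}$$

The terms with $h\notin Q$ add up to the trace of the matrix
$$\mathbf B=\big(\hat g(h)\langle\mathbf Ae_h,e_{h'}\rangle\big)_{h',h\in H\setminus Q}.$$
Its columns lie in the range of the map $y\mapsto(\langle\mathbf Ay,e_{h'}\rangle)_{h'\in H\setminus Q}$ on $\mathbb C^X$. This map vanishes on the restrictions of $\mathcal P$, which form a subspace of dimension $s^D$. Therefore $\operatorname{rank}\mathbf B\le|X|-s^D\le r$.

Since $\|\mathbf Ae_h\|_2\le\|\mathbf Ae_h\|_\infty\le K$, Bessel's inequality gives $\|\mathbf B\|_F\le K\|g\|_2$. Hence
$$|\operatorname{tr}\mathbf B|\le\sqrt r\,\|\mathbf B\|_F\le K\sqrt r\,\|g\|_2.$$
Together with (3), this proves (2).

Apply (2) to the Fejér means of $\mathbf 1_E\operatorname{sign}\Phi$. They have uniform norm at most $1$ and $L^2$ norm at most $\sqrt{|E|}$. The left side of (2) tends to $\int_E|\Phi|$, which proves the theorem. ∎

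**Proof of Corollary 1.** For $1\le k\le d$, let $I_k=\{u:2\pi(k-1)/s\le|u|<2\pi k/s\}$. This set has measure $2/s$. On it, $|\varphi(u)|\ge\frac s{\pi k}|\sin(su/2)|$, and the mean of $|\sin(su/2)|$ is $2/\pi$. Thus $\int_{I_k}|\varphi|\ge4/(\pi^2k)$.

For $J\subset\{1,\dots,d\}^D$, take $E=\bigcup_{k\in J}I_{k_1}\times\dots\times I_{k_D}$. Theorem 2 gives
$$K(X)\ge\frac{(4/\pi^2)^D}{1+\sqrt{r|J|(2/s)^D}}\sum_{k\in J}\frac1{k_1\cdots k_D}.$$

For (a), take $J=\{1,\dots,\lfloor s/(2t)\rfloor\}^D$. The denominator is at most $2$, and the sum is at least $\ln^D(s/(2t))$.

For (b), let $L=\ln(1/\delta)$ and $R=1/(\delta L^D)$. For small $\delta$ we have $1\le R\le d$. Take $J=\{k:k_1\cdots k_D\le R\}$. Since $|J|\le R(1+\ln R)^{D-1}$ and $r\le\delta s^D$, the denominator is $1+o(1)$. Rounding each coordinate down shows that the sum is at least
$$\int_{x_i\ge1,\ \prod x_i\le R}\frac{dx}{x_1\cdots x_D}=\frac{\ln^DR}{D!}=(1-o(1))\frac{L^D}{D!}.\qquad∎$$

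### B.3 Proof of Theorem 3 – Bound for Large Budgets

Let $n=d+1$. The polynomial $a(u)=\big(\frac{\sin(nu/2)}{n\sin(u/2)}\big)^2$ has degree $d$ and values in $[0,1]$. We claim that
$$1/a(u)-1\ge cs^2|u|^2.\tag{4}$$
For $|u|\le2\pi/n$, use the identity $1-a(u)=\frac2{n^2}\sum_{k=1}^{n-1}(n-k)(1-\cos ku)$. Keep the terms $k\le n/2$, for which $1-\cos ku\ge2k^2|u|^2/\pi^2$. For $|u|>2\pi/n$, use $1/a(u)\ge n^2|u|^2/\pi^2\ge4$. In both cases (4) follows.

For $\theta\in[\pi/4,3\pi/4]$, define
$$q_\theta(u)=1-\big(1-a(u-\theta)\big)\big(1-a(u+\theta)\big).$$
This polynomial is even, has degree at most $2d$, takes values in $[0,1]$, and equals $1$ at $\theta$. By the Fejér–Riesz theorem, $q_\theta=|p_\theta|^2$ for some $p_\theta$ with real coefficients and spectrum in $\{-d,\dots,d\}$.

Let $a_1\ge a_2$ be the two numbers $a(u\pm\theta)$. One of the distances $|u\pm\theta|$ is at least $\pi/4$, so (4) gives $1-a_2\ge c$. Also $q_\theta(u)\le2a_1$. It follows that $1/q_\theta(u)-1\ge c(1/a_1-1)$, and hence
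$$q_\theta(u)\le\max_\pm\big(1+cs^2|u\pm\theta|^2\big)^{-1}.$$
Let $\theta$ be uniform on $[\pi/4,3\pi/4]$. For $\lambda\ge1$ and every $u$, Bernoulli's inequality gives
$$\mathbb E\,q_\theta(u)^\lambda\le\frac4\pi\int_{\mathbb R}\frac{dv}{1+c\lambda s^2v^2}\le\frac{C_0}{s\sqrt\lambda},$$
where $C_0\ge1$ is absolute.

Take independent $\theta_1,\dots,\theta_D$ and put $f(\omega)=\prod_ip_{\theta_i}(\omega_i)$. This polynomial has real coefficients and $\|f\|_\infty=1$. Therefore
$$1\le K_{\mathbb R}(X)^{2\lambda}\;\mathbb E\sum_{x\in X}|f(x)|^{2\lambda}\le K_{\mathbb R}(X)^{2\lambda}\,N\Big(\frac{C_0}{s\sqrt\lambda}\Big)^D.$$
The choice $\sqrt\lambda=eC_0N^{1/D}/s\ge1$ yields $K_{\mathbb R}(X)\ge e^{D/(2\lambda)}$, as required. ∎

### B.4 Proof of Theorem 4 – Bound for EdgeGrid

Since $t<4s$, we have $b\ge8$. Define the frequency bands
$$B_j=\{h\in\mathbb Z:|h|\le d,\ s/2-|h|<n_j\}.$$
They are nested, $B_0=\{-d,\dots,d\}$, and $B_j$ is empty when $n_j\le\frac12$. For $|h|\le d$, let $\ell(h)=\max\{j:h\in B_j\}$. The frequencies to be repaired form the set
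$$Q_{\rm edge}=\Big\{h\in Q:\sum_i\ell(h_i)\ge D\Big\}.$$
We need three lemmas. The first says that the critical grid controls $f$ up to a polynomial with spectrum in $Q_{\rm edge}$.

**Lemma 1.** *Let $f\in\mathcal P$ satisfy $|f|\le1$ on $\Theta_s^D$. There is a polynomial $g$ with spectrum in $Q_{\rm edge}$ such that $\|f-g\|_\infty\le\frac12(4b)^D$.*

*Proof.* For real $a$ and real $0<n\le s$, let $\kappa_{a,n}(u)=\sum_{h\in\mathbb Z}\Lambda\big(\frac{h-a}n\big)e^{\mathbf ihu}$. Poisson summation gives
$$\kappa_{a,n}(u)=n\sum_{k\in\mathbb Z}e^{\mathbf ia(u+2\pi k)}\left(\frac{\sin(n(u+2\pi k)/2)}{n(u+2\pi k)/2}\right)^2,$$
so $|\kappa_{a,n}|\le\kappa_{0,n}$. The only multiple of $s$ in the spectrum of $\kappa_{0,n}$ is zero. Hence, for every $u$,
$$\frac1s\sum_{x\in\Theta_s}|\kappa_{a,n}(u-x)|\le1.\tag{5}$$

For $|h|\le d$, define
$$\mu_n(h)=\Lambda\Big(\frac{s/2+h}n\Big)+\Lambda\Big(\frac{s/2-h}n\Big).$$
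Then $\mu_s=1$, and $\mu_{n_j}$ is supported on $B_j$. For $\nu\ge0$ we have $\Lambda(\frac\nu{2n})-\Lambda(\frac\nu n)=\frac12\Lambda(\frac{\nu-n}n)$. Consequently, when $2n\le s$,
$$\sum_{|h|\le d}(\mu_{2n}-\mu_n)(h)e^{\mathbf ihu}=\tfrac12\kappa_{n-s/2,\,n}(u)+\tfrac12\kappa_{s/2-n,\,n}(u).$$
Here we used that both kernels on the right have spectrum inside $(-s/2,s/2)$.

Let $\psi_j$ be the polynomial with coefficients $\mu_{n_j}-\mu_{n_{j+1}}$ on $\{-d,\dots,d\}$. It is a sum of $b$ such dyadic differences. By (5), $\frac1s\sum_{x\in\Theta_s}|\psi_j(u-x)|\le b$.

For a multi-index $j$, set
$$f_j(\omega)=s^{-D}\sum_{x\in\Theta_s^D}f(x)\prod_i\psi_{j_i}(\omega_i-x_i).$$
Then $\|f_j\|_\infty\le b^D$. Discrete orthogonality gives $\hat f_j(h)=\hat f(h)\prod_i\hat\psi_{j_i}(h_i)$. So $f_j$ has spectrum in $\prod_iB_{j_i}$, and $f=\sum_jf_j$ by telescoping, with finitely many nonzero terms.

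Take $g=\sum_{|j|\ge D}f_j$, which has spectrum in $Q_{\rm edge}$. The number of remaining indices is $\binom{2D-1}D\le\frac124^D$. ∎

**Lemma 2.** *Every univariate polynomial $p$ with spectrum in a nonempty band $B_j$ satisfies $\|p\|_\infty\le4\max_{Y_j}|p|$.*

*Proof.* For $j=0$, this follows from Theorem 1. Let $j\ge1$, so that $n_j\le s/256$. Write
$$p(u)=e^{\mathbf idu}p_+(u)+e^{-\mathbf idu}p_-(u),$$
where $p_\pm$ have degree less than $n_j$. Let $W=\max_\pm\|p_\pm\|_\infty$, attained at a point $u$. Let $x$ be the nearest point of $\Theta_{\lceil14n_j\rceil}$, and put $y_\pm=x\pm\frac\pi{4d}\in Y_j$.

By Bernstein's inequality, each of $p_+$ and $p_-$ changes between $u$ and $y_\pm$ by at most
$$\Big(\frac\pi{14}+\frac{\pi n_j}{4d}\Big)W\le\Big(\frac\pi{14}+\frac{3\pi}{1024}\Big)W\le\frac W4.$$
Put $\alpha=e^{\mathbf idx}p_+(u)$ and $\beta=e^{-\mathbf idx}p_-(u)$. Then $p(y_\pm)$ is within $W/2$ of $z_\pm=e^{\pm\mathbf i\pi/4}\alpha+e^{\mp\mathbf i\pi/4}\beta$. Moreover,
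$$|z_+|^2+|z_-|^2=2(|\alpha|^2+|\beta|^2)\ge2W^2.$$
Hence one of $|p(y_\pm)|$ is at least $W/2\ge\|p\|_\infty/4$. ∎

**Lemma 3.** *If $g$ has spectrum in $Q_{\rm edge}$ and $|g|\le1$ on $Y$, then $\|g\|_\infty\le64^D$.*

*Proof.* Fix $\omega\in\mathbb T^D$. By Lemma 2 and the Hahn–Banach theorem, there is a complex measure $\rho_{i,j}$ on $Y_j$, of total variation at most $4$, with $\rho_{i,j}(e_h)=e^{\mathbf ih\omega_i}$ for $h\in B_j$. We take $\rho_{i,j}=0$ when $B_j$ is empty. For a multi-index $j$, put
$$\Delta_j=\bigotimes_i(\rho_{i,j_i}-\rho_{i,j_i+1}).$$
Telescoping gives $\sum_j\Delta_j(g)=\big(\bigotimes_i\rho_{i,0}\big)(g)=g(\omega)$.

If $h\in Q_{\rm edge}$ and $|j|<D$, then $j_i<\ell(h_i)$ for some $i$. The frequency $h_i$ lies in both $B_{j_i}$ and $B_{j_i+1}$, so $\Delta_j(e_h)=0$. Expanding the remaining terms gives
$$g(\omega)=\sum_{|j|\ge D}\Delta_j(g)=\sum_k\gamma_k\Big(\bigotimes_i\rho_{i,k_i}\Big)(g),\qquad\gamma_k=\sum_{\substack{\epsilon\in\{0,1\}^D,\ \epsilon\le k\\|k|-|\epsilon|\ge D}}(-1)^{|\epsilon|}.$$

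If $|k|<D$, the sum defining $\gamma_k$ is empty. If $|k|\ge2D$, it runs over all subsets of the nonempty support of $k$, so it vanishes. There remain at most $\binom{3D-1}D\le8^D$ indices. Each has $|\gamma_k|\le2^D$, and its measure is supported on $Y$ with total variation at most $4^D$. ∎

**Proof of Theorem 4.** Every set in the construction is symmetric. We have $|Y_j|\le32n_j$ for all $j$, because $2(14n+1)\le32n$ when $n>\frac12$. Each of the at most $8^D$ products in $Y$ has $|k|\ge D$, so
$$|Y|\le8^D(32s)^D2^{-bD}\le(t/2)^D<r+1.$$
Since $|Y|$ is an integer, $|X|\le s^D+r=N$.

Let $f\in\mathcal P$ satisfy $|f|\le1$ on $X$. Take $g$ from Lemma 1 and put $V=\frac12(4b)^D\ge16$. Then $|g|\le1+V$ on $Y$, and Lemma 3 gives
$$\|f\|_\infty\le V+64^D(1+V)\le2\cdot64^DV=(256\,b)^D.\qquad∎$$

### B.5 Proof of Theorem 5 – The Optimal Sampling Constant

*Upper bound.* If $t<4s$, then $b\le\log_2(s/t)+10\le C\ln(1+s^2/t^2)$, and Theorem 4 applies. If $t\ge4s$, the grid $\Theta_{\lfloor t\rfloor}^D$ has at most $t^D\le N$ points. For this grid, Theorem 1 gives
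$$K^{1/D}-1\le Cs^2/t^2\le C\ln(1+s^2/t^2).$$
Both sets are symmetric, so the bound also holds for real kernels.

*Lower bound.* Let $|X|\le N$. Let $K$ denote either $K(X)$ or, if $X$ is symmetric, $K_{\mathbb R}(X)$. Since $N\le(s+t)^D$, Theorem 3 gives
$$K^{1/D}-1\ge cs^2/(s+t)^2.\tag{6}$$
If $t\ge s/4$, the right side is at least $cs^2/t^2\ge c\ln(1+s^2/t^2)$.

If $t<s/4$, then (6) gives $K^{1/D}\ge1+c$, and hence $K^{1/D}-1\ge cK^{1/D}$. By Corollary 1(a) and (1),
$$K^{1/D}\ge\pi^{-2}\ln\frac{s}{2t}\ge c\ln(1+s^2/t^2).\qquad∎$$

**Proof of Corollary 2.** We have $t^D>\delta s^D$, so the upper bound follows from Theorem 5.

For the lower bound, we may assume that the $i$-th factor $X_i$ has $s+r_i$ points with $r_i\ge0$, since otherwise $K(X)=\infty$. The budget implies $\sum_ir_i\le\delta s$. The numbers $u_i=(r_i+1)/s$ therefore have mean at most $\delta/D+1/s\le2\delta/D$.

Theorem 5 in one variable gives $K(X_i)\ge c\ln(1+1/u_i)$. The function $\ln(1+1/u)=\int_0^1\frac{dv}{u+v}$ is decreasing. It is also log-convex, being an integral of log-convex functions. Theorem 1 and Jensen's inequality now give
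$$K(X)^{1/D}\ge c\ln\Big(1+\frac D{2\delta}\Big)\ge\frac c2\ln\Big(1+\frac D\delta\Big).\qquad∎$$

### B.6 Proof of Theorem 6 – Bound on the Gain over PolyGrid

**Part (a).** The lower bound on $K^*(N)$ is Corollary 1(b). For the other claims, put $w=S-2d$, so that $\delta s/3\le w\le2\delta s$.

*A univariate estimate.* Let $p$ have degree at most $d$, and let $x_k=\tau+2\pi k/S$, with indices modulo $S$. The de la Vallée Poussin formula (Pfister and Bresler 2018, Lemma 2) states that
$$p(u)=\sum_{k}p(x_k)\,v(u-x_k),\qquad v(z)=\frac{\sin(Sz/2)\sin(wz/2)}{Sw\sin^2(z/2)}.$$
Let $x_{k_0}$ be the node nearest to $u$, and put $\sigma=|\sin(S(u-\tau)/2)|$. We always have $|v|\le1$. For $1\le|k|\le S/2$, the point $z=u-x_{k_0+k}$ satisfies $|z|\ge2\pi(|k|-\frac12)/S$. This gives the two bounds
$$|v(z)|\le\frac\sigma{S|\sin(z/2)|}\le\frac\sigma{\pi|k|}+O\Big(\frac1{k^2}+\frac1S\Big),\qquad|v(z)|=O\Big(\frac1{\delta k^2}\Big).$$
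Use the first for $|k|\le R=\lfloor1/(3\delta)\rfloor$ and the second beyond. We obtain
$$|p(u)|\le\sigma\sum_{1\le|k|\le R}\frac{|p(x_{k_0+k})|}{\pi|k|}+O\big(\max_k|p(x_k)|\big).\tag{7}$$

*The square grid.* This step is Bernstein's asymptotic, which we reprove to obtain uniformity in $s\ge1/\delta$. By (7), $K(\Theta_S)\le\frac2\pi L+O(1)$.

For the converse, take $\tau=0$ and $R'=\lfloor1/(\delta L)\rfloor$, and set
$$p(u)=\frac1S\sum_{|k|\le R'}y_k\,\varphi(u-x_k),\qquad y_k=\operatorname{sign}\varphi(\pi/S-x_k).$$
Extend $y$ by zero to all nodes. On $\Theta_S$, the polynomial $p$ is the discrete Fourier expansion of $y$ with $S-s<w$ terms deleted. Each deleted term has modulus at most $(2R'+1)/S$. Thus $|p|\le1+O(1/L)$ on $\Theta_S$.

At $z=(1-2k)\pi/S$ with $|k|\le R'$, we have $|\sin(sz/2)|=|\cos((S-s)z/2)|=1-o(1)$. Hence
$$p(\pi/S)\ge\sum_{|k|\le R'}\frac{1-o(1)}{\pi|k-\frac12|}=\Big(\frac2\pi-o(1)\Big)L.$$
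The product formula gives $K(\Theta_S^2)=(4/\pi^2+o(1))L^2$.

*Shifted columns.* Let $M=\lceil\sqrt L\rceil$ and
$$X=\Big\{\Big(\frac{2\pi k}S,\ \frac{2\pi}S\big(l+\tfrac kM\big)\Big):0\le k,l<S\Big\}.$$
Let $f\in\mathcal P$ satisfy $|f|\le1$ on $X$, and fix $\omega$. Applying (7) within column $k$ gives
$$|f(2\pi k/S,\omega_2)|\le\frac2\pi L\sigma_k+O(1),\qquad\sigma_k=\Big|\sin\Big(\frac{S\omega_2}2-\frac{\pi k}M\Big)\Big|\quad(0\le k<S).$$
The sum of $\sigma_k$ over $M$ consecutive indices in this range is $\frac2\pi M+O(1)$, by comparison with an integral. So the sum over any $n\le S$ indices that are consecutive modulo $S$ is at most $(\frac2\pi+O(1/M))n+O(M)$. Summation by parts yields
$$\sum_{1\le|k|\le R}\frac{\sigma_{k_0+k}}{\pi|k|}\le\frac4{\pi^2}L+O(\sqrt L).$$
Now apply (7) in the first variable, using $\sigma\le1$. This gives $|f(\omega)|\le\frac8{\pi^3}L^2+O(L^{3/2})$.

**Part (b).** The upper bounds follow from Theorem 1. For the lower bound, we use the theorem of Kershner (1939) that every covering of the plane by equal discs has density at least $2\pi/\sqrt{27}$. Apply it to the periodic extension of a set $X$ with at most $N$ points. It gives a point $\theta\in\mathbb T^2$ whose Euclidean distance from $X$ is at least $\rho$, where $\rho^2=8\pi^2/(\sqrt{27}N)$.

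Fix $0<\eta<1$, and let $p(u)=(1-\eta)\cos(du)+\eta\,a(u)$, with $a$ as in Section B.3. Then $p(0)=1$, $|p|<1$ elsewhere on $\mathbb T$, and $-p''(0)\ge(1-\eta)d^2$. The polynomial $f(\omega)=p(\omega_1-\theta_1)\,p(\omega_2-\theta_2)$ has norm one. As $N\to\infty$, Taylor's formula at its unique peak gives
$$\max_X|f|\le1-(1-\eta-o(1))\frac{d^2\rho^2}2.$$
Since $d^2\rho^2/2=\frac4{\sqrt{27}}\cdot\frac{\pi^2d^2}N$ and $\eta$ is arbitrary, the lower bound follows. ∎
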